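# A Short Convergence Proof for Derivative-Free Outer Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a direct proof of the theorem of Menickelly and Wild that their derivative-free method of outer approximations accumulates only at Clarke stationary points. The multipliers in the method's stopping test yield a quadratic lower bound on the worst-case objective, and the theorem follows by passing to the limit in this bound. No optimality function, minimax theorem, or subdifferential calculus is needed. We also show that a bound on the final trust-region radius, used in the original proof but absent from the pseudocode, cannot be omitted and is reached in finitely many steps.

**Keywords** Robust Optimization · Derivative-Free Optimization · Outer Approximations · Clarke Stationarity

**Mathematics Subject Classification (2020)** 90C56 · 90C47 · 90C34 · 65K10

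## 1 Introduction

This paper concerns the minimax problem

$$\min_{x\in\mathbb R^n}\Psi(x),\qquad \Psi(x)\triangleq\max_{u\in\mathcal U}f(x,u),\tag{1}$$

where $\mathcal U\subset\mathbb R^m$ is a compact set of scenarios and $f$ is smooth in $x$ but is known only through its values. Menickelly and Wild [8] alternate between a model-based trust-region method, applied with finitely many scenarios, and the addition of a nearly worst scenario. Their main result [8, Theorem 3] states that every accumulation point of the iterates is Clarke stationary for $\Psi$.

The proof in [8] follows Polak [9] and is built on an optimality function. That function is dualized by a minimax theorem, its zeros are identified with the stationary points, and its continuity is derived from that of a set-valued map. It is then compared with a finite-scenario version, a model-based version, and finally the quantity the algorithm computes. Later stationarity proofs for related derivative-based methods take limits of Lagrange multipliers [12, Theorem 3.6] or of Carathéodory representations of subgradients [1, Proposition 5].

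We take limits only in an inequality between function values. The multipliers drop out before any limit is taken, so we never need to control their growing number, make them converge, or describe $\partial\Psi$. The ingredients are classical. Averaging linearizations with dual weights is the aggregation of bundle methods [7]. Subgradient inequalities with a quadratic remainder, and their stability under limits, are standard for weakly convex functions [5, 11]. Testing late iterates against a fixed earlier scenario is the cutting-plane argument of [2, 6], also used in [8, Lemma 7] and [12, Lemma 3.2]. Our contribution is to apply these ideas directly to the stopping test.

Section 2 states the method and makes explicit two conditions on which the proof in [8] relies: a Lipschitz constant uniform in $u$, and a small trust-region radius on leaving the inner loop. Section 3 contains the entire proof of the theorem. Section 4 shows separately that the inner loop terminates. Appendix A shows that the theorem is false if either condition is dropped.

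Statement numbers and comments concerning [8] refer to the preprint; we have not consulted the journal version.

## 2 Derivative-Free Method of Outer Approximations

Our assumptions are numbered as in [8], and we retain only the parts we use. Norms are Euclidean, and $\mathcal B(x,r)$ is a closed ball.

**Assumption 1** *The problem (1) has these properties.*

a. *$f$ is continuous and is differentiable in $x$. For each ball $\mathcal S\subset\mathbb R^n$ there is a constant $L$ such that $f(\cdot,u)$ and $\nabla_xf(\cdot,u)$ are $L$-Lipschitz on $\mathcal S$ for all $u\in\mathcal U$.*

b. *$\mathcal U$ is nonempty and compact.*

Taking $L$ independent of $u$ agrees with [8], whose Lemma 6 uses one Lipschitz constant for $f$ and $\nabla_xf$ on all of $\mathcal S\times\mathcal U$. Integration along a segment gives

$$|f(x,u)-f(y,u)-\langle\nabla_xf(y,u),x-y\rangle|\le\tfrac L2\|x-y\|^2\qquad(x,y\in\mathcal S,\ u\in\mathcal U).\tag{2}$$

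The function $\Psi$ is locally Lipschitz, and its Clarke subdifferential [3] is by definition

$$\partial\Psi(x)\triangleq\{\xi:\langle\xi,h\rangle\le\Psi^\circ(x;h)\ \ \forall h\},\qquad \Psi^\circ(x;h)\triangleq\limsup_{x'\to x,\ \tau\downarrow0}\frac{\Psi(x'+\tau h)-\Psi(x')}{\tau}.$$

Outer iteration $k$ uses a sample $\Omega^k$ and a tolerance $\epsilon_k$.

**Assumption 2** *The samples and tolerances have these properties.*

a. *$\Omega^k\subseteq\mathcal U$, and $f(x,\cdot)$ attains its maximum on $\Omega^k$ for every $x$.*

b. *$\operatorname{dist}(v,\Omega^k)\to0$ for every $v\in\mathcal U$.*

c. *$\epsilon_k\ge0$ and $\epsilon_k\to0$.*

The method maintains a finite set $\mathfrak U^k\subseteq\mathcal U$. We write

$$\Psi_k(y)\triangleq\max_{u\in\mathfrak U^k}f(y,u),\qquad A_k(y)\triangleq\operatorname*{argmax}_{u\in\mathfrak U^k}f(y,u).$$

Inner iteration $t$ has a center $y^t$, a radius $\Delta_t$, and a set $J^t\subseteq\mathfrak U^k$. For each $u\in J^t$ it builds a model of $f(\cdot,u)$, whose gradient at $y^t$ we call $g_u^t$.

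**Assumption 3** *There is a constant $\kappa_g$ such that $\|g_u^t-\nabla_xf(y^t,u)\|\le\kappa_g\Delta_t$ for all $k$, all $t$, and all $u\in J^t$.*

The stationarity measure of [8, (11)] is

$$\chi_t\triangleq\min\Big\{\Big\|\sum_{u\in J^t}\lambda_ug_u^t\Big\|+\Psi_k(y^t)-\sum_{u\in J^t}\lambda_uf(y^t,u)\ :\ \lambda\ge0,\ \sum_{u\in J^t}\lambda_u=1\Big\}.\tag{3}$$

Given a symmetric matrix $B^t$ with $\|B^t\|\le\kappa_{\rm mh}$, the method computes a trial pair $(z^t,d^t)\in\mathbb R\times\mathbb R^n$.

**Assumption 4** *For a fixed $\kappa_{\rm fcd}\in(0,1)$, every trial pair satisfies $\|d^t\|\le\Delta_t$ and*

$$f(y^t,u)+\langle g_u^t,d^t\rangle\le\Psi_k(y^t)+z^t\qquad(u\in J^t),\tag{4}$$

$$p_t\triangleq-z^t-\tfrac12\langle d^t,B^td^t\rangle\ge\kappa_{\rm fcd}\,\chi_t\min\{\chi_t/\kappa_{\rm mh},\Delta_t,1\}.\tag{5}$$

**Assumption 5** *$\kappa_{\rm mh}>0$, $\gamma>1$, $0<\eta_1<1$, and $0<\eta_2<1/\kappa_{\rm mh}$.*

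Iteration $t$ is *acceptable* if $\Delta_t<\eta_2\chi_t$. It is *successful* if it is acceptable and

$$\rho_t\triangleq\frac{\Psi_k(y^t)-\Psi_k(y^t+d^t)}{p_t}>\eta_1.$$

---

**Algorithm 1:** The method of [8, Algorithm 2]

Choose $x^0$, a finite nonempty $\mathfrak U^0\subseteq\mathcal U$, and $\Delta_{\rm init}>0$. For $k=0,1,\dots$:

1. Set $t\leftarrow0$, $y^0\leftarrow x^k$, and $\Delta_0\leftarrow\Delta_{\rm init}$.
2. **(Phase 1)** Choose $J^t$ with $A_k(y^t)\subseteq J^t\subseteq\mathfrak U^k$.
3. Build the models, choose $B^t$, and compute $\chi_t$ and $(z^t,d^t)$.
4. If $A_k(y^t+d^t)\not\subseteq J^t$, add $A_k(y^t+d^t)$ to $J^t$ and return to Line 3.
5. If iteration $t$ is successful, set $(y^{t+1},\Delta_{t+1})\leftarrow(y^t+d^t,\gamma\Delta_t)$. Otherwise set $(y^{t+1},\Delta_{t+1})\leftarrow(y^t,\Delta_t/\gamma)$.
6. If iteration $t$ meets the stopping rule, set $x^{k+1}\leftarrow y^{t+1}$. Otherwise increase $t$ by one and return to Line 2.
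7. **(Phase 2)** Choose $u^k\in\operatorname{argmax}_{u\in\Omega^k}f(x^{k+1},u)$ and set $\mathfrak U^{k+1}\leftarrow\mathfrak U^k\cup\{u^k\}$.

---

We allow any stopping rule under which the last inner iteration satisfies

$$\chi_t\le\epsilon_k.\tag{6}$$

This is the test printed in [8]. The proof of [8, Lemma 5] also takes the last inner iteration to be acceptable, which together with (6) implies

$$\Delta_t\le\eta_2\epsilon_k.\tag{7}$$

Condition (7) plays the role of the criticality step in derivative-free trust-region methods [4]. Without it the theorem fails (Example 1). Our main estimate nevertheless covers runs both with and without (7).

Only acceptable iterations move the center, so (6) alone gives, at the last inner iteration,

$$\|x^{k+1}-y^t\|\le\eta_2\epsilon_k.\tag{8}$$

We use nothing else about how $x^{k+1}$ is chosen. Line 6 may therefore return $y^t$ instead, as the analysis in [8] supposes.

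The assumptions in [8] further require that $f$ be locally Lipschitz in $(x,u)$, that $\Psi$ and each $\max_{u\in\Omega^k}f(\cdot,u)$ have minimizers, that $\epsilon_k\le1$, and that Assumption 2.b hold uniformly in $v$. They also require the models to interpolate at $y^t$ and to have value and gradient errors at most $\kappa_f\Delta_t^2$ and $\kappa_g\Delta_t$ throughout $\mathcal B(y^t,\Delta_t)$. We need none of these additions.

## 3 Convergence Analysis

The result to be proved is [8, Theorem 3].

**Theorem 1** *Under Assumptions 1–5, let Algorithm 1 generate $\{x^k\}_{k=0}^\infty$, each Phase 1 ending with (6) and (7). Then $\mathbf 0\in\partial\Psi(x^*)$ for every accumulation point $x^*$ of this sequence.*

It follows from one inequality, which does not require (7). Let

$$e_k\triangleq\max_{u\in J^t}\|g_u^t-\nabla_xf(y^t,u)\|$$

be the gradient error at the last inner iteration $t$ of outer iteration $k$.

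**Lemma 1** *Under Assumptions 1 and 2, suppose that $x^{k+1}\to x^*$ and $e_k\to e<\infty$ along an infinite index set $\mathcal K$. Let $L$ be the constant of Assumption 1 for $\mathcal B(x^*,1)$. Then*

$$\Psi(x)\ge\Psi(x^*)-e\|x-x^*\|-\tfrac L2\|x-x^*\|^2\qquad\text{whenever }\|x-x^*\|<1.\tag{9}$$

*Proof* Fix such an $x$ and an index $i$. For $k\in\mathcal K$, let $t$ be the last inner iteration, let $\lambda$ attain the minimum in (3), and write $y=y^t$ and $r=\|x-y\|$. By (8), $y\to x^*$ along $\mathcal K$. Hence for large $k\in\mathcal K$ we have $y\in\mathcal B(x^*,1)$, $r\le1$, and $u^i\in\mathfrak U^k$. With sums over $u\in J^t$,

$$\begin{aligned}
\Psi(x)&\ge\sum\lambda_uf(x,u)&&\text{since }J^t\subseteq\mathcal U\\
&\ge\sum\lambda_uf(y,u)+\Big\langle\sum\lambda_ug_u^t,\,x-y\Big\rangle-e_kr-\tfrac L2r^2&&\text{by (2)}\\
&\ge\Psi_k(y)-\chi_t-e_kr-\tfrac L2r^2&&\text{by (3) and }r\le1\\
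&\ge f(y,u^i)-\epsilon_k-e_kr-\tfrac L2r^2&&\text{by (6) and }u^i\in\mathfrak U^k.
\end{aligned}$$

Letting $k\to\infty$ in $\mathcal K$ gives (9) with $f(x^*,u^i)$ in place of $\Psi(x^*)$, for every $i$.

It remains to check that $\sup_if(x^*,u^i)\ge\Psi(x^*)$. Choose $v\in\mathcal U$ with $f(x^*,v)=\Psi(x^*)$ and, by Assumption 2.b, points $v^i\in\Omega^i$ with $v^i\to v$. For large $i\in\mathcal K$, the choice of $u^i$ in Line 7 gives

$$f(x^*,u^i)+L\|x^{i+1}-x^*\|\ge f(x^{i+1},u^i)\ge f(x^{i+1},v^i).$$

As $i\to\infty$ in $\mathcal K$, the norm tends to zero and the right side tends to $\Psi(x^*)$. ∎

*Proof* **(of Theorem 1)** Assumption 3 and (7) give $e_k\le\kappa_g\eta_2\epsilon_k\to0$, so (9) holds with $e=0$. Taking $x=x^*+\tau h$ and letting $\tau\downarrow0$ shows that $\Psi^\circ(x^*;h)\ge0$ for every $h$. This is the definition of $\mathbf 0\in\partial\Psi(x^*)$. ∎

The lemma also determines what the printed test (6) guarantees by itself.

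**Corollary 1** *Under Assumptions 1 and 2, and without (7), if $x^{k+1}\to x^*$ along $\mathcal K$, then*

$$\operatorname{dist}(\mathbf 0,\partial\Psi(x^*))\le\liminf_{k\in\mathcal K}e_k.$$

*Proof* We may assume that the right side is a finite number $e$ and, by shrinking $\mathcal K$, that it is a limit. Then (9) gives $\Psi^\circ(x^*;h)\ge-e\|h\|$ for all $h$. The set $\partial\Psi(x^*)$ is nonempty, compact, and convex, with support function $\Psi^\circ(x^*;\cdot)$ [3, Proposition 2.1.2]. Its element $\xi$ of least norm therefore satisfies $-\|\xi\|^2=\Psi^\circ(x^*;-\xi)\ge-e\|\xi\|$. ∎

Thus (7) can be replaced by anything that forces $e_k\to0$. In particular, if [8, Assumption 3] is read as requiring one model to be accurate for every $\Delta>0$, then $e_k=0$, and the theorem holds with (6) alone.

## 4 Finite Termination of Phase 1

Theorem 1 concerns infinite runs and does not depend on this section. To recover the remaining guarantee of [8, Section 5], we show that Phase 1 reaches (6), and even (6) and (7) together.

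As in [8, Lemmas 3 and 4], we need $\epsilon_k>0$ and $\Psi_k$ bounded below. The lower bound is attributed there to Assumption 2, but it is a separate requirement (Example 3). The proof is the usual trust-region argument that the successful radii are summable, which goes back to Powell [10].

**Proposition 1** *Under Assumptions 1 and 3–5, suppose that $\epsilon_k>0$ and $\inf\Psi_k>-\infty$. If Phase 1 stops at the first iteration satisfying (6) and (7), then it stops after finitely many steps.*

*Proof* Each return from Line 4 enlarges $J^t$ within the finite set $\mathfrak U^k$, so every inner iteration is finite. Suppose that (6) and (7) never hold together. Then $\Delta_t\le\eta_2\epsilon_k$ forces $\chi_t>\epsilon_k$, and so makes iteration $t$ acceptable. Moreover, every acceptable iteration has $\chi_t>\epsilon_k$, since for such an iteration (6) implies (7). It also has $\Delta_t<\chi_t/\kappa_{\rm mh}$, so (5) gives

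$$p_t\ge\kappa_{\rm fcd}\,\epsilon_k\min\{\Delta_t,1\}\qquad\text{for all acceptable }t.\tag{10}$$

A successful iteration lowers $\Psi_k$ by more than $\eta_1p_t$, and the others leave the center fixed. Since $\Psi_k$ is bounded below, $\min\{\Delta_t,1\}$ is summable over the successful iterations. Hence

$$\sum_{t\text{ successful}}\Delta_t<\infty.\tag{11}$$

In particular, $\{y^t\}$ is bounded. Let $L$ be the constant of Assumption 1 for a ball containing every $\mathcal B(y^t,1)$.

Suppose that $\Delta_t\le\min\{1,\eta_2\epsilon_k\}$, so that iteration $t$ is acceptable. Take $u\in A_k(y^t+d^t)$, which lies in $J^t$ by Line 4. By (2), Assumption 3, and (4),

$$\Psi_k(y^t+d^t)\le f(y^t,u)+\langle g_u^t,d^t\rangle+(\kappa_g+\tfrac L2)\Delta_t^2\le\Psi_k(y^t)-p_t+C\Delta_t^2,$$

where $C\triangleq\kappa_g+(L+\kappa_{\rm mh})/2$. By (10), $\rho_t\ge1-C\Delta_t/(\kappa_{\rm fcd}\epsilon_k)$.

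There is consequently a $\bar\Delta>0$ such that every iteration with $\Delta_t\le\bar\Delta$ is successful. Line 5 then keeps $\Delta_t\ge\min\{\Delta_{\rm init},\bar\Delta/\gamma\}$ for all $t$. By (11), only finitely many iterations are successful. But then $\Delta_t\to0$, a contradiction. ∎

## A Examples Concerning the Hypotheses

In each example $n=m=1$ and $\epsilon_k=2^{-k-1}$. Apart from the condition under discussion, all assumptions of Section 2 hold, including the additional ones from [8].

**Example 1 (The test (6) alone does not suffice)** Let $f(x,u)=x^2/2$, $\mathcal U=\Omega^k=\mathfrak U^0=\{0\}$, $x^0=-1/4$, $\Delta_{\rm init}=1$, and $\gamma=2$. At center $y$ and radius $\Delta$, use the affine interpolant at $y$ and $y+h$, where $h=\min\{\Delta,1/2\}$. Its slope is $y+h/2$. At $y+s$ with $|s|\le\Delta$, its value error is $|s(s-h)|/2\le\Delta^2$ and its gradient error is $|s-h/2|\le3\Delta/2$.

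At $y=-1/4$ the slope vanishes for both $\Delta=1$ and $\Delta=1/2$. Thus the first inner iteration is unsuccessful, and (6) holds whether $\chi$ is evaluated before or after the radius update. Stopping on (6) gives $x^k=-1/4$ for all $k$, although $\partial\Psi(-1/4)=\{-1/4\}$. Here $e_k=1/4$, so Corollary 1 holds with equality.

**Example 2 (The gradient's Lipschitz constant cannot depend arbitrarily on $u$)** Let $\mathcal U=[0,1]$ and

$$f(x,u)=x^2+\frac{x^3}{x^2+u^2}-u,\qquad f(0,0)=0.$$

The fraction is homogeneous of degree one and smooth away from the origin, so $f$ is locally Lipschitz. Each $f(\cdot,u)$ is smooth and coercive. For $u>0$,

$$f(x,u)-f(x,0)=-\frac{xu^2}{x^2+u^2}-u\le-\frac u2,$$

and hence $\Psi(x)=f(x,0)=x^2+x$.

Take exact models, $x^0=0$, $\mathfrak U^0=\{1\}$, and $\Omega^k=\{j/(k+1):1\le j\le k+1\}$. Since $\nabla_xf(0,u)=0$ for all $u>0$, every $\chi_t$ vanishes. Each Phase 1 reaches (6) and (7) without moving. Thus $x^k=0$ for all $k$, although $\Psi'(0)=1$.

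**Example 3 (Termination needs a lower bound on $\Psi_k$)** Let $f(x,u)=ux$, $\mathcal U=\Omega^k=\{-1,1\}$, and $\mathfrak U^0=\{1\}$, with exact models. Then $\Psi(x)=|x|$ has a minimizer, but $\Psi_0(x)=x$. We have $\chi_t=1>\epsilon_0$ for every $t$, so the first Phase 1 never ends.

## References

1. Bigi, G., Tomassini, R.: Exact penalty methods with adaptive discretization for nonsmooth semi-infinite optimization. arXiv:2611.03920 (2026)
2. Blankenship, J.W., Falk, J.E.: Infinitely constrained optimization problems. Journal of Optimization Theory and Applications **19**(2), 261–281 (1976)
3. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley (1983)
4. Conn, A.R., Scheinberg, K., Vicente, L.N.: Introduction to Derivative-Free Optimization. SIAM (2009)
5. Davis, D., Drusvyatskiy, D.: Graphical convergence of subgradients in nonconvex optimization and learning. arXiv:1810.07590 (2018)
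6. Kelley, Jr., J.E.: The cutting-plane method for solving convex programs. Journal of the Society for Industrial and Applied Mathematics **8**(4), 703–712 (1960)
7. Kiwiel, K.C.: Methods of Descent for Nondifferentiable Optimization. Lecture Notes in Mathematics 1133. Springer (1985)
8. Menickelly, M., Wild, S.M.: Derivative-free robust optimization by outer approximations. Preprint ANL/MCS-P9004-1017, Argonne National Laboratory (2017). Journal version: Mathematical Programming **179**, 157–193 (2020). doi:10.1007/s10107-018-1326-9
9. Polak, E.: Optimization: Algorithms and Consistent Approximations. Springer (1997)
10. Powell, M.J.D.: Convergence properties of a class of minimization algorithms. In: Nonlinear Programming 2, pp. 1–27. Academic Press (1975)
11. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer (1998)
12. Seidel, T., Küfer, K.-H.: An adaptive discretization method solving semi-infinite optimization problems with quadratic rate of convergence. arXiv:1910.13798 (2019)
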